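# Preclusion and Collusion in Satisficing Learning: Fine Grids, Long Blocks, and the α-Core

Claude

*Autonomous unpublished manuscript*

## Abstract

A satisficing agent repeats its action when its payoff meets its aspiration level, and otherwise plays randomly. Crandall and Goodrich identified two ways in which such agents can be shut out of an outcome that would satisfy all of them. In *collusion*, a coalition locks onto actions that guarantee its aspirations. In *cyclic preclusion*, no one locks on, but the agents take turns holding play away from the outcome. We ask whether preclusion remains a separate obstacle when agents can change their behavior by small amounts. We consider continuous games played on fine grids and matrix games played in long blocks, with any number of agents. Near an efficient payoff vector that can be attained in only one way, the answer is no: *the search is unobstructed if and only if no proper coalition can guarantee that vector*. For blocks, the uniqueness condition holds at every efficient vector of almost every game. For grids, we show that a suitable vector exists whenever payoffs are strictly quasi-concave and the agents can harm one another at α-core outcomes. The proofs rest on a quantitative theorem for finite games, obtained from mixed differences and Brouwer degree.

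## 1 Introduction

The S-algorithm lets agents who observe only their own payoffs search for an outcome that satisfies them all. Crandall and Goodrich [4] showed that its success depends on *critical events*, which are choices that put some joint actions out of reach. They treated two kinds, collusion and cyclic preclusion, as the obstacles to efficiency. Their theorem for $N$ agents assumes that both are absent, and they estimate by simulation how often good aspiration levels fail to exist.

The two obstacles look quite different. Collusion is static, since one can read from the payoff matrix what a coalition can guarantee. Cyclic preclusion is a property of the dynamics, and it can defeat an efficient outcome that no proper coalition comes close to guaranteeing (Section 3). However, the examples of preclusion in [4] have only a few actions, separated by large jumps in payoff. *Is preclusion a separate obstacle, or is it a product of coarse actions?*

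We know of no earlier study of this question. We answer it for two ways of making actions finer. The first is to place a fine grid on a continuous game. The second applies to any matrix game, and lets each agent treat a block of $k$ consecutive moves as one action. We establish three results, each for any number of agents:

1. In a finite game, suppose that every action is close to one that appears in no nearly satisficing outcome. Then the search can be obstructed only if some proper coalition can nearly guarantee its aspirations. The error is explicit (Theorem 2).
2. On fine grids and long blocks, the aspirations near a uniquely attained efficient payoff vector are all unobstructed exactly when no proper coalition can guarantee that vector (Theorem 3). In this case, slowly learning agents whose aspirations lie slightly below the vector converge near it with high probability.
3. Such a vector exists in every strictly quasi-concave game in which each agent can harm each other agent at every α-core outcome (Theorem 4).

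The condition in the second result is a strict form of membership in Aumann's α-core. Thus, a question about the learning dynamics reduces to a static test from cooperative game theory.

Section 2 gives definitions and reviews earlier work. Section 3 describes the S-algorithm, and Section 4 analyzes its traps in finite games. We introduce grids and blocks in Section 5, study the S-algorithm on them in Section 6, and conclude in Section 7.

## 2 Background and Related Literature

### 2.1 Terms and Definitions

Let $I=\{1,\ldots,N\}$ be a set of $N\ge2$ agents. In a *matrix game*, agent $i$ has a finite set $A_i$ of at least two actions and a payoff function $r_i$ on $A=\prod_iA_i$. A *coalition* is a nonempty set $J\subseteq I$, and it is *proper* if $J\ne I$. A subscript $J$ denotes restriction to $J$. Inequalities between vectors, including strict ones, hold in every coordinate. Adding a scalar to a vector adds it to every coordinate.

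To describe small changes in behavior, we place a connected graph $G_i$ on each $A_i$. These graphs are used only in the analysis. Two joint actions are *within distance $n$* if, for each $i$, their $i$th components are within distance $n$ in $G_i$.

**Definition 1.** *(Mesh) Let $\delta_n$ be the largest value of $|r_i(\mathbf a)-r_i(\mathbf b)|$ over all $i$ and all $\mathbf a,\mathbf b$ within distance $n$. The mesh is $\delta=\delta_1$.*

Note that $\delta_n\le n\delta$.

### 2.2 Measures of Solution Quality

**Definition 2.** *(Efficiency) A joint action $\mathbf a$ is $\varepsilon$-pareto efficient if no $\mathbf b$ has $r(\mathbf b)>r(\mathbf a)+\varepsilon$. It is weakly efficient if this holds with $\varepsilon=0$.*

**Definition 3.** *(Guarantee) A coalition $J$ can guarantee a vector $\mathbf w$ if there is an $\mathbf x_J\in A_J$ such that $r_i(\mathbf x_J,\mathbf y)\ge w_i$ for all $i\in J$ and all $\mathbf y\in A_{I\setminus J}$.*

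A joint action is in the *α-core* [2] if no coalition can guarantee each of its members strictly more than that joint action gives. (The name is unrelated to the symbol for aspirations.) We use the same definitions in continuous games.

### 2.3 Related Literature

We discuss three categories of work: satisficing learning, satisficing paths, and the core.

*Satisficing learning* was analyzed in a class of $2\times2$ games by Karandikar *et al.* [7], in a multi-agent social dilemma by Stimpson and Goodrich [12], and in coordination games by Chasparis *et al.* [3]. The closest work to ours is that of Crandall and Goodrich [4]. They state that suitable aspirations exist in all two-agent games, and in $N$-agent games that are free of collusion and cyclic preclusion. We take the idea of playing in blocks from Arieli and Babichenko [1], whose satisficing rule approaches the pareto boundary in generic two-agent games. Their theorem follows the entire trajectory of aspirations. Ours concerns aspirations near a given target, and allows any number of agents.

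*Satisficing paths* are sequences in which only dissatisfied agents move. Yongacoglu *et al.* [13] prove that such paths lead to equilibrium when agents use mixed strategies and are satisfied by exact best responses. Perlaza *et al.* [9] study learning in finite games in which agents are satisfied by meeting individual constraints.

For the *core*, we use Scarf's theorem on balanced games [10], together with the averaging construction from his proof that quasi-concave games have a nonempty α-core [11]. Nax [8] shows that an aspiration dynamic reaches a nonempty core in transferable-utility games, where coalitions are an explicit part of the model. Our agents do not know that coalitions exist.

Our method also has antecedents. Lemma 1 is a form of the familiar device of choosing a maximal monomial of a polynomial. Lemma 3 links an alternating sum to a topological invariant, as is done in the theory of evasive Boolean functions [6].

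## 3 The S-Algorithm

An S-agent holds an aspiration level $\alpha_i$, and it is *satisfied* at $\mathbf a$ if $r_i(\mathbf a)\ge\alpha_i$. A satisfied agent repeats its action. A dissatisfied agent draws its next action uniformly from $A_i$, independently of the others. Each agent then replaces $\alpha_i$ by $\lambda_i\alpha_i+(1-\lambda_i)r_i(\mathbf a)$, where $\lambda_i\in(0,1)$.

Let $S(\boldsymbol\alpha)=\{\mathbf a:r(\mathbf a)\ge\boldsymbol\alpha\}$ be the set of *mutually satisficing* joint actions. Once one of them is played, it is played forever, since the update keeps $\alpha_i\le r_i(\mathbf a)$.

Slow learning holds aspirations nearly fixed for a long time. We therefore fix $\boldsymbol\alpha$ for now, and return to moving aspirations in Section 6.2. There is a *move* from $\mathbf a$ to $\mathbf b$ if $b_i=a_i$ for every agent that is satisfied at $\mathbf a$. Each move has probability at least $1/|A|$.

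**Definition 4.** *(Trap) A trap is a nonempty set $T\subseteq A$ that no move leaves.*

**Definition 5.** *(Unobstructed) The vector $\boldsymbol\alpha$ is unobstructed if the only trap that contains a joint action outside $S(\boldsymbol\alpha)$ is $A$.*

In words, every joint action remains reachable until the agents converge. In the terms of [4], no security, collusion, or preclusion event can occur before convergence.

The *conditions of pareto efficiency* [4] with tolerance $\varepsilon$ require that (1) $S(\boldsymbol\alpha)$ is nonempty, (2) its members are $\varepsilon$-pareto efficient, and (3) critical events cannot exclude all of them. We take the third condition to mean that every trap meets $S(\boldsymbol\alpha)$. It follows from the first when $\boldsymbol\alpha$ is unobstructed.

| $(a_1,a_2)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $a_3=0$ | $1,1,1$ | $1,0,0$ | $0,1,0$ | $1,0,0$ |
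| $a_3=1$ | $0,0,0$ | $1,0,0$ | $0,1,0$ | $0,1,0$ |

Table 1: A three-agent game with cyclic preclusion.

The game in Table 1 shows that preclusion is a separate obstacle when actions are coarse. No proper coalition can guarantee the ideal payoff vector $(1,1,1)$. Nevertheless, $T=\{\mathbf a:a_1=1\text{ or }a_2=1\}$ is a trap for every $\boldsymbol\alpha\le(1,1,1)$. At each of its members, agent 1 or agent 2 is playing action 1 and is satisfied.

In fact, no aspiration vector meets the conditions with $\varepsilon<1$. The first condition forces $\boldsymbol\alpha\le(1,1,1)$. Let $P=\{i:\alpha_i>0\}$, and note that agents outside $P$ never move.

- If $3\in P$ or $|P|\ge2$, then $T$ misses $S(\boldsymbol\alpha)$.
- If $P=\{1\}$, the trap $\{a_2=a_3=1\}$ misses $S(\boldsymbol\alpha)$.
- If $P=\{2\}$, the trap $\{a_1=1,a_3=0\}$ misses $S(\boldsymbol\alpha)$.
- If $P=\emptyset$, the outcome with payoffs $(0,0,0)$ is mutually satisficing.

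We show in Section 6.3 that long blocks remove this failure.

## 4 Properties of Traps

We first treat aspirations above the pareto boundary, where a short argument suffices. We then treat aspirations that can be met.

### 4.1 Aspirations Above the Pareto Boundary

Let $g$ be a real function on a product set. For each coordinate $i$ in a set $J$, let $e_i=(a_i,b_i)$ be a pair of distinct values. A *corner* of $e_J$ is an element of $\prod_{i\in J}\{a_i,b_i\}$. The *mixed difference* of $g$ is the following function of the remaining coordinates:

$$\partial_{e_J}g(\mathbf y)=\sum_{\text{corners }\mathbf c}(-1)^{|\{i\in J:\,c_i=a_i\}|}\,g(\mathbf c,\mathbf y).$$

When $J$ is empty, this is $g$ itself.

**Lemma 1.** *Let $g$ be a function, not identically zero, on a product of connected graphs indexed by a finite set $L$. There are a set $J\subseteq L$ and edges $e_i$, $i\in J$, such that $\partial_{e_J}g$ is a nonzero constant. The set $J$ is empty only if $g$ is constant.*

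*Proof.* Choose $J$ maximal among the sets for which some choice of edges makes $\partial_{e_J}g$ not identically zero. By maximality, the difference of $\partial_{e_J}g$ along any edge in any other coordinate vanishes. Since the graphs are connected, $\partial_{e_J}g$ is constant. □

**Lemma 2.** *Let $f$ be the indicator function of a trap. Let $C$ be a coalition, let each $e_i$, $i\in C$, be a pair of actions within distance $n$, and let $\mathbf x_C$ be any corner. If $\partial_{e_C}f(\mathbf y)\ne0$, then*

$$r_i(\mathbf x_C,\mathbf y')\ge\alpha_i-\delta_n$$

*for all $i\in C$ and all $\mathbf y'$ within distance $n$ of $\mathbf y$.*

*Proof.* Fix $i\in C$. Since the mixed difference is nonzero, there are corners $\mathbf c,\mathbf c'$ that differ only in coordinate $i$ and have $f(\mathbf c,\mathbf y)=1$ and $f(\mathbf c',\mathbf y)=0$. Agent $i$ is satisfied at $(\mathbf c,\mathbf y)$, as it could otherwise move out of the trap. The joint action $(\mathbf x_C,\mathbf y')$ is within distance $n$ of $(\mathbf c,\mathbf y)$. □

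**Theorem 1.** *If there is a trap other than $A$, then some coalition, possibly $I$, can guarantee $\boldsymbol\alpha-\delta$.*

*Proof.* Apply Lemma 1 to the indicator function of the trap, which is not constant. Then apply Lemma 2 with $n=1$. □

Theorem 1 says nothing when the aspirations can be met, since $I$ then guarantees them. This is the case that matters for efficiency, so we need a way to obtain a *proper* coalition.

### 4.2 Aspirations That Can Be Met

**Definition 6.** *(Spare Action, Depth) An action of agent $i$ is spare if it is not the $i$th component of any member of $S(\boldsymbol\alpha-\delta)$. Let $B_i$ be the set of spare actions of agent $i$. The depth $\rho$ is the largest distance, over all agents $i$, from an action in $A_i$ to $B_i$. It is infinite if some $B_i$ is empty.*

The depth is small when the nearly satisficing outcomes use only a thin part of each action set.

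**Theorem 2.** *Suppose that the depth $\rho$ is finite.*

*(a) If some proper coalition can guarantee $\boldsymbol\alpha$, then $\boldsymbol\alpha$ is obstructed.*

*(b) If no proper coalition can guarantee $\boldsymbol\alpha-\delta_{2\rho+1}$, then $\boldsymbol\alpha$ is unobstructed.*

The main step is to show that certain mixed differences over all $N$ agents vanish. We use three standard properties of the Brouwer degree $\deg(\Phi,\Omega,0)$ of a continuous map on a bounded open set $\Omega\subset\mathbb R^N$ [5]:

- It is constant along homotopies that have no zero on the boundary of $\Omega$.
- It vanishes if $\Phi$ has no zero.
- If the zeros are finite in number, and $\Phi$ is smooth with nonsingular Jacobian near each, it is the sum of the signs of the Jacobian determinants.

**Lemma 3.** *Let $T$ be a trap with indicator function $f$. For each $i\in I$, let $e_i=(a_i,b_i)$ be a pair of distinct actions with $b_i$ spare, and let $K=\{i:a_i\text{ is not spare}\}$. If the set $F=\{\mathbf a_K\}\times A_{I\setminus K}$ is not contained in $T$, then $\partial_{e_I}f=0$.*

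*Proof.* For each $i$, choose a path from $a_i$ to $b_i$ in $G_i$. Let $\pi_i:\mathbb R\to A_i$ be a right-continuous step function that runs through this path in order, with all of its jumps in $(-1,1)$. Thus, $\pi_i=a_i$ near $-1$ and $\pi_i=b_i$ near $1$. Write $\pi(\mathbf x)=(\pi_i(x_i))_i$. For every $\mathbf x$, all sufficiently close points $\mathbf x'$ have $\pi(\mathbf x')$ within distance 1 of $\pi(\mathbf x)$.

Let $U_i$ be the interior of $\{\mathbf x\in\mathbb R^N:r_i(\pi(\mathbf x))<\alpha_i\}$, and let

$$\varphi_i(\mathbf x)=\min\{1,\operatorname{dist}(\mathbf x,\mathbb R^N\setminus U_i)\}.$$

This function is continuous, and it is positive exactly on $U_i$. If $\varphi_i(\mathbf x)=0$, then agent $i$ is satisfied at $\pi(\mathbf x')$ for points $\mathbf x'$ arbitrarily close to $\mathbf x$. Hence,

$$\varphi_i(\mathbf x)=0\text{ for all }i\quad\Longrightarrow\quad\pi(\mathbf x)\in S(\boldsymbol\alpha-\delta).\tag{1}$$

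For $s\ge0$, define $\Phi_s:\mathbb R^N\to\mathbb R^N$ by

$$\Phi_s(\mathbf x)_i=|x_i|-1+s\,\varphi_i(\mathbf x).$$

All zeros of these maps lie in $[-1,1]^N$. Let $\Omega$ be the interior of $\{\mathbf x\in(-2,2)^N:\pi(\mathbf x)\in T\}$.

*The degree does not depend on $s$.* Let $\mathbf x$ be a zero of $\Phi_s$, and let $D(\mathbf x)=\{i:\varphi_i(\mathbf x)>0\}$. Each $i\notin D(\mathbf x)$ has $|x_i|=1$, so $\pi_i$ is constant near $x_i$. For $\mathbf x'$ near $\mathbf x$, the joint actions $\pi(\mathbf x)$ and $\pi(\mathbf x')$ therefore differ only for agents in $D(\mathbf x)$. These agents are dissatisfied at both, so there are moves in both directions. Thus, $f\circ\pi$ is constant near $\mathbf x$. It follows that $\mathbf x\in\Omega$ if $\pi(\mathbf x)\in T$, and that $\mathbf x$ is outside the closure of $\Omega$ otherwise. No zero lies on the boundary.

*At $s=0$, the degree is the mixed difference.* The zeros of $\Phi_0$ are the points $\boldsymbol\sigma\in\{-1,1\}^N$, where the Jacobian determinant is $\prod_i\sigma_i$. Hence,

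$$\deg(\Phi_0,\Omega,0)=\sum_{\boldsymbol\sigma}f(\pi(\boldsymbol\sigma))\prod_i\sigma_i=\partial_{e_I}f.$$

*For large $s$, the degree is zero.* We claim that every zero $\mathbf x\in\Omega$ has a coordinate $i$ for which $|x_i|=1$ and $\pi_i(x_i)$ is spare. Otherwise, every agent $i\notin D(\mathbf x)$ belongs to $K$ and plays $a_i$. There would then be a move from $\pi(\mathbf x)\in T$ to every member of $F$, contrary to the hypothesis.

Suppose that $\Phi_{s_n}$ has a zero $\mathbf x^n\in\Omega$ for some sequence $s_n\to\infty$. Passing to a subsequence, we may assume that $\mathbf x^n\to\mathbf x^*$, and that the coordinate $i$ in the claim and the value $x_i^n\in\{-1,1\}$ do not depend on $n$. Then $\pi_i(x_i^*)$ is spare. However, $\varphi_j(\mathbf x^n)\le1/s_n$ for all $j$, so Eq. (1) gives $\pi(\mathbf x^*)\in S(\boldsymbol\alpha-\delta)$. This contradicts the definition of a spare action. □

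*Proof of Theorem 2.* (a) If $\mathbf x_J$ guarantees $\boldsymbol\alpha$, then $\{\mathbf x_J\}\times A_{I\setminus J}$ is a trap other than $A$. It contains a joint action in which an agent outside $J$ plays a spare action. That joint action is not in $S(\boldsymbol\alpha)$.

(b) Suppose that $T\ne A$ is a trap containing a joint action outside $S(\boldsymbol\alpha)$, and let $f$ be its indicator function. Some member of $T$ has a spare component, since a dissatisfied agent can move to a spare action.

Let $n=2\rho+1$, and join two actions in $B_i$ when they are within distance $n$ in $G_i$. The resulting graph on $B_i$ is connected. To see this, take a path in $G_i$ between two spare actions and replace each vertex by a nearest spare action.

Fix $\mathbf b\in\prod_iB_i$ and let $\beta=f(\mathbf b)$. Among the joint actions at which $f\ne\beta$, choose $\mathbf p$ with as many spare components as possible. Let $L=\{i:p_i\in B_i\}$ and $K=I\setminus L$. For $i\in K$, let $e_i=(p_i,q_i)$, where $q_i$ is a spare action within distance $\rho$ of $p_i$. Define

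$$g(\mathbf y)=f(\mathbf p_K,\mathbf y)-\beta\qquad(\mathbf y\in B_L).$$

Since $g(\mathbf p_L)\ne0$, Lemma 1 gives a set $J\subseteq L$ and edges $e_J$ of the graphs on the $B_i$ such that $\partial_{e_J}g$ is a nonzero constant. Let $C=J\cup K$. This set is nonempty: if $K=\emptyset$, then $g(\mathbf b)=0$, so $g$ is not constant and $J\ne\emptyset$.

If $\mathbf c\ne\mathbf p_K$ is a corner of $e_K$ and $\mathbf y\in B_L$, then $(\mathbf c,\mathbf y)$ has more spare components than $\mathbf p$. Thus, $f(\mathbf c,\mathbf y)=\beta$. Since $\partial_{e_C}$ annihilates constants, we obtain

$$\partial_{e_C}f(\mathbf y)=(-1)^{|K|}\,\partial_{e_J}g(\mathbf y)\ne0\qquad\text{for all }\mathbf y\in B_{I\setminus C}.\tag{2}$$

Next, we show that $C$ is proper. Suppose that $C=I$, so that $J=L$. By Eq. (2) and Lemma 3, $\{\mathbf p_K\}\times A_L\subseteq T$. Hence, $\beta=0$ and $g\equiv1$. Since $\partial_{e_L}g\ne0$, this forces $L=\emptyset$. But $\beta=0$ means that $\mathbf p$ has the most spare components of any member of $T$, and some member has at least one. This is a contradiction.

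Finally, every $\mathbf y'\in A_{I\setminus C}$ is within distance $\rho$ of some $\mathbf y\in B_{I\setminus C}$. By Eq. (2) and Lemma 2, the proper coalition $C$ can guarantee $\boldsymbol\alpha-\delta_n$ by playing any corner of $e_C$. This contradicts the hypothesis. □

## 5 Fine Grids and Long Blocks

We now describe two sequences of matrix games $\Gamma_k$ in which the gap between the two parts of Theorem 2 closes. For each sequence, we define a set $V(J)\subseteq\mathbb R^J$ of limiting guarantees.

*Grids.* Let each $X_i$ be a compact convex subset of a Euclidean space with more than one point, and let each payoff function $u_i$ be continuous on $X=\prod_iX_i$. In $\Gamma_k$, agent $i$ is restricted to a finite subset of $X_i$ that comes within $h_k$ of every point, where $h_k\to0$. Let $V(J)$ be the set of vectors that $J$ can guarantee in the continuous game. Let $\omega(t)$ be the largest change in any $u_i$ when each agent moves by at most $t$.

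*Blocks.* Fix a matrix game whose payoffs lie in an interval of length $R$. In $\Gamma_k$, an action is a sequence of $k$ actions, and payoffs are averages over the $k$ positions. The *security vector* of $\mathbf a_J\in A_J$ is $(\min_{\mathbf y}r_i(\mathbf a_J,\mathbf y))_{i\in J}$. Let $V(J)$ be the set of vectors that are at most some convex combination of security vectors.

In both cases, $V(J)$ is closed, bounded above, and closed under decreasing coordinates.

**Lemma 4.** *For every $\eta>0$ and all large $k$, the following holds. If $J$ can guarantee $\mathbf w$ in $\Gamma_k$, then $\mathbf w_J-\eta\in V(J)$. If $\mathbf w_J\in V(J)$, then $J$ can guarantee $\mathbf w-\eta$ in $\Gamma_k$.*

*Proof.* For grids, rounding changes payoffs by at most $\omega(h_k)$. For blocks, the other agents can minimize a member's payoff in each position separately. A joint block of $J$ therefore guarantees exactly the average of its $k$ security vectors. These averages approximate all convex combinations uniformly as $k\to\infty$. □

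**Definition 7.** *(Uniquely Attained) For grids, $\mathbf v$ is uniquely attained if $\mathbf v=u(\mathbf x^*)$ for some $\mathbf x^*\in X$ and no other $\mathbf x$ has $u(\mathbf x)\ge\mathbf v$. For blocks, $\mathbf v$ is uniquely attained if it is the expected payoff $r(\mu^*)$ of a distribution $\mu^*$ on $A$ and no other distribution $\mu$ has $r(\mu)\ge\mathbf v$.*

Such a vector is efficient. In a block game, it may still be approximated by many joint blocks, since the positions can be permuted.

**Lemma 5.** *There are connected graphs on the action sets of the games $\Gamma_k$ with the following property. If $\mathbf v$ is uniquely attained and $\eta>0$, then there are $\varepsilon\in(0,\eta]$ and $k_0$ such that, for all $k\ge k_0$ and $\boldsymbol\alpha\ge\mathbf v-\varepsilon$,*

*(a) the depth is finite and $\delta_{2\rho+1}\le\eta$, and*

*(b) every member of $S(\boldsymbol\alpha)$ has payoffs within $\eta$ of $\mathbf v$.*

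*Proof.* Consider grids first, and write $h=h_k$. Join grid points that are at most $3h$ apart. Two grid points at Euclidean distance $d$ are then within $\lceil d/h\rceil$ steps, as one sees by subdividing the segment between them and rounding. Also, $\delta_n\le\omega(3hn)$.

Let $\theta>0$ be less than a quarter of the diameter of each $X_i$. By compactness and uniqueness, there is an $\varepsilon\in(0,\eta]$ such that $u(\mathbf x)\ge\mathbf v-2\varepsilon$ implies $|x_i-x_i^*|\le\theta$ for all $i$. Take $k$ so large that $\delta\le\varepsilon$ and $h<\theta$. Every action of agent $i$ that is not spare is then within $\theta$ of $x_i^*$.

The set $X_i$ contains a point at distance $2\theta$ from $x_i^*$. A nearest grid point to it is spare, and lies within $4\theta$ of every action that is not spare. Thus, $\rho\le5\theta/h$ and $\delta_{2\rho+1}\le\omega(33\theta)$. Payoffs in $S(\boldsymbol\alpha)$ are within $\omega(\theta)$ of $\mathbf v$.

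Now consider blocks. Join blocks that differ in one position, so that $\delta_n\le NRn/k$. Let $0<\theta<1/10$. Choose $\varepsilon\in(0,\eta]$ such that $r(\mu)\ge\mathbf v-2\varepsilon$ implies $\|\mu-\mu^*\|_1\le\theta$. Take $k$ so large that $\delta\le\varepsilon$ and $\theta k\ge1$.

Each agent has an action $c_i$ whose marginal probability $m_i$ under $\mu^*$ is at most $1/2$. In a block that is not spare, the frequency of $c_i$ is within $\theta$ of $m_i$. Such a block has at least $4\theta k$ other entries. Changing $\lceil3\theta k\rceil$ of them to $c_i$ raises the frequency to at least $m_i+2\theta$, which makes the block spare. Thus, $\rho\le4\theta k$ and $\delta_{2\rho+1}\le9NR\theta$. Payoffs in $S(\boldsymbol\alpha)$ are within $R\theta$ of $\mathbf v$.

In both cases, a sufficiently small $\theta$ gives the result. □

## 6 Properties of the S-Algorithm on Grids and Blocks

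### 6.1 Critical Events

Call $\mathbf v$ *unmatched* if $\mathbf v_J\notin V(J)$ for every proper coalition $J$. For an efficient vector, this is the α-core condition with ties by proper coalitions also excluded. The following theorem answers the question posed in the introduction.

**Theorem 3.** *Let $\mathbf v$ be uniquely attained, for either grids or blocks.*

*(a) If $\mathbf v$ is unmatched, then there are $\varepsilon>0$ and $k_0$ such that every $\boldsymbol\alpha\ge\mathbf v-\varepsilon$ is unobstructed in $\Gamma_k$ for all $k\ge k_0$.*

*(b) If $\mathbf v$ is not unmatched, then for every sufficiently small $\varepsilon>0$, the vector $\mathbf v-\varepsilon$ is obstructed in $\Gamma_k$ for all large $k$.*

*Proof.* (a) Since the sets $V(J)$ are closed, there is an $\eta>0$ such that $\mathbf v_J-3\eta\notin V(J)$ for every proper $J$. By Lemma 4, no proper coalition can guarantee $\mathbf v-2\eta$ in $\Gamma_k$ when $k$ is large. With $\varepsilon$ from Lemma 5, the depth is finite and $\boldsymbol\alpha-\delta_{2\rho+1}\ge\mathbf v-2\eta$. Theorem 2(b) applies.

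(b) For small $\varepsilon$ and large $k$, Lemma 5 shows that the depth at $\mathbf v-\varepsilon$ is finite. Lemma 4 shows that a proper coalition can guarantee $\mathbf v-\varepsilon$. Theorem 2(a) applies. □

The obstruction in part (b) is a security or collusion event. Thus, near a uniquely attained vector, preclusion is never the only obstacle once the actions are fine enough.

### 6.2 Efficiency

We now let the aspirations move.

**Corollary 1.** *Let $\mathbf v$ be uniquely attained and unmatched, and let $\eta>0$. There is an $\varepsilon\in(0,\eta]$ such that the following hold in $\Gamma_k$ for all large $k$.*

*(a) The vector $\mathbf v-\varepsilon$ satisfies the conditions of pareto efficiency with tolerance $\eta$.*

*(b) For every $\zeta>0$ there is a $\lambda^*<1$, which may depend on $k$, with this property. Suppose that every $\lambda_i\ge\lambda^*$ and that the current aspirations lie between $\mathbf v-3\varepsilon/4$ and $\mathbf v-\varepsilon/2$. Then, from any current joint action, the S-agents converge to payoffs within $\eta$ of $\mathbf v$ with probability at least $1-\zeta$.*

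*Proof.* Take $\varepsilon$ small enough for Lemma 5 and Theorem 3(a). By Lemma 4 with $J=I$, for large $k$ some joint action $\mathbf t$ of $\Gamma_k$ pays at least $\mathbf v-\varepsilon/4$.

(a) The set $S(\mathbf v-\varepsilon)$ contains $\mathbf t$. Its members are $\varepsilon$-pareto efficient, since no joint action pays more than $\mathbf v$ to everyone. Every trap meets it by Theorem 3(a).

(b) Let $M$ be the number of joint actions of $\Gamma_k$. While aspirations stay between $\mathbf v-\varepsilon$ and $\mathbf v-\varepsilon/4$, the joint action $\mathbf t$ is mutually satisficing. Moreover, each move that is allowed at $\mathbf v-\varepsilon$ has probability at least $1/M$.

If play has not converged, a dissatisfied agent can switch to an action that is spare for $\mathbf v-\varepsilon$. The result lies outside $S(\mathbf v-\varepsilon)$, so at most $M-1$ further moves lead to $\mathbf t$. Hence, whatever the history, play converges within $M$ moves with probability at least $M^{-M}$.

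Choose $\ell$ with $(1-M^{-M})^\ell\le\zeta$. Since payoffs are bounded, we can choose $\lambda^*$ so that no aspiration changes by more than $\varepsilon/4$ in $\ell M+1$ episodes. With probability at least $1-\zeta$, play then converges to a member of $S(\mathbf v-\varepsilon)$. Lemma 5(b) completes the proof. □

### 6.3 General-Sum Matrix Games

For blocks, the uniqueness condition almost always holds.

**Corollary 2.** *Fix the action sets. For all payoff matrices outside a set of measure zero, every weakly efficient point $\mathbf v$ of the convex hull of $r(A)$ is uniquely attained. Theorem 3 therefore applies to all of these points.*

*Proof.* Outside a set of measure zero, the following holds for every coalition $W$: any $|W|+1$ or fewer distinct joint actions have affinely independent payoff vectors in $\mathbb R^W$.

By separation, $\mathbf v$ maximizes a nonzero, nonnegative weighted sum of payoffs over the hull. Let $W$ be the set of agents with positive weight. If $r(\mu)\ge\mathbf v$, then $\mu$ is supported on the maximizing joint actions and $r_W(\mu)=\mathbf v_W$. The payoffs of these joint actions lie on a hyperplane of $\mathbb R^W$. Thus, there are at most $|W|$ of them, they are affinely independent, and $\mu$ is determined. □

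Whether $\mathbf v$ is unmatched can be tested with one linear program for each proper coalition. For two agents, the test asks only that each receive more than its pure-strategy maximin value.

The game in Table 1 can be checked directly. The vector $(1,1,1)$ is uniquely attained. Each agent's maximin value is 0, and each security vector of a pair of agents has sum at most 1. Thus, $(1,1,1)$ is unmatched. The game has no aspiration vector that satisfies the conditions of pareto efficiency with tolerance below 1, but for any positive tolerance, all of its sufficiently long block versions do.

### 6.4 Concave Games

It remains to ask when an unmatched vector exists. The following theorem, which is proved in Appendix A, gives a sufficient condition for any number of agents.

**Theorem 4.** *In the setting of grids, suppose that*

1. *each $u_i$ is strictly quasi-concave on $X$, and*
2. *at every $\mathbf x$ in the α-core and for all $i\ne j$, agent $j$ can lower $u_i$ by changing only its own action.*

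*Then some payoff vector is uniquely attained and unmatched. Consequently, for every positive tolerance, every sufficiently fine grid has an aspiration vector that satisfies the conditions of pareto efficiency.*

The second assumption follows from the first if no α-core outcome has a component $x_j$ that is an extreme point of $X_j$. In that case, $x_j$ is the midpoint of two other actions, and one of them gives agent $i$ less. For example, both assumptions hold if $u_i(\mathbf x)=-\|\mathbf x-\mathbf z^i\|^2$ with ideal points $\mathbf z^i$ in the interior of $X$, since all weakly efficient outcomes then lie in the convex hull of the ideal points.

## 7 Conclusions and Future Work

Cyclic preclusion is a separate obstacle to satisficing when actions are coarse. On fine grids and long blocks, and near a uniquely attained efficient payoff vector, it is not. There, the search is unobstructed exactly when no proper coalition can guarantee the target.

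Two questions remain. First, we have shown what happens once aspirations are near an unmatched vector. We have not shown that aspirations reach such a vector from arbitrary initial values, either on their own or through the trembles of the SALT algorithm [4]. Second, our bound on the search time is exponential in the number of joint actions, so Corollary 1 requires very slow learning. It would be useful to know when a trap that has been opened in this way still delays the agents for a long time.

## Appendix A

A family $\mathcal B$ of coalitions is *balanced* if there are weights $\gamma_J>0$ such that $\sum_{J\in\mathcal B,\,J\ni i}\gamma_J=1$ for every $i$. We use the following result.

**Scarf's Theorem** [10]. *For each coalition $J$, let $W(J)\subseteq\mathbb R^J$ be nonempty, closed, bounded above, and closed under decreasing coordinates. Suppose that $\mathbf w\in W(I)$ whenever $\mathbf w_J\in W(J)$ for all $J$ in some balanced family. Then there is a $\mathbf w\in W(I)$ such that no $W(J)$ contains a vector strictly greater than $\mathbf w_J$.*

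*Proof of Theorem 4.* Let $W(J)=V(J)$ for proper $J$. Let $W(I)$ be the set of $\mathbf w$ such that $\mathbf w_J\in V(J)$ for all $J$ in some balanced family of *proper* coalitions. These sets satisfy the hypotheses of Scarf's theorem. We obtain a vector $\mathbf w$ and a balanced family $\mathcal B$ of proper coalitions with two properties:

- Each $J\in\mathcal B$ guarantees $\mathbf w$ with some $\mathbf x^J\in X_J$.
- No proper coalition can guarantee each of its members strictly more than $\mathbf w$.

We claim that some outcome gives every agent strictly more than $\mathbf w$. Following Scarf [11], define $\mathbf x$ by $x_j=\sum_{J\ni j}\gamma_Jx_j^J$, where all sums are over $\mathcal B$. Fix an agent $i$. For $j\ne i$, balancedness gives

$$\sum_{J\ni i,\ J\not\ni j}\gamma_J=\sum_{J\ni j,\ J\not\ni i}\gamma_J.$$

When this quantity is positive, let $y_j$ be the $\gamma$-weighted average of $x_j^J$ over the coalitions on the right. For each $J\ni i$, let $\mathbf z^J$ have components $x_j^J$ for $j\in J$ and $y_j$ for $j\notin J$. Then

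$$\mathbf x=\sum_{J\ni i}\gamma_J\mathbf z^J\qquad\text{and}\qquad u_i(\mathbf z^J)\ge w_i.$$

By quasi-concavity, $u_i(\mathbf x)\ge w_i$. Since $i$ was arbitrary, $u(\mathbf x)\ge\mathbf w$.

If $\mathbf x$ is not weakly efficient, the claim follows. Otherwise, $\mathbf x$ is in the α-core. Suppose that $u_i(\mathbf x)=w_i$ for some $i$. Strict quasi-concavity forces $\mathbf z^J=\mathbf x$ for every $J\in\mathcal B$ that contains $i$. Take such a $J$ and an agent $j\notin J$. Since $\mathbf x_J=\mathbf x^J$ guarantees $w_i$ to agent $i$, agent $j$ cannot lower $u_i$ at $\mathbf x$. This contradicts the second assumption. Hence, $u(\mathbf x)>\mathbf w$, which proves the claim.

Let $\mathbf z$ satisfy $u(\mathbf z)>\mathbf w$. Let $\mathbf x^*$ maximize $\sum_iu_i$ among the outcomes that pay at least $u(\mathbf z)$, and put $\mathbf v=u(\mathbf x^*)$. Since $\mathbf v>\mathbf w$, the vector $\mathbf v$ is unmatched. If another outcome paid at least $\mathbf v$, its midpoint with $\mathbf x^*$ would pay every agent more than $\mathbf v$, contradicting the choice of $\mathbf x^*$. Thus, $\mathbf v$ is uniquely attained. The last statement of the theorem follows from Corollary 1(a). □

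## References

[1] I. Arieli and Y. Babichenko. Average testing and Pareto efficiency. *Journal of Economic Theory*, 147:2376–2398, 2012.

[2] R. J. Aumann. The core of a cooperative game without side payments. *Transactions of the American Mathematical Society*, 98:539–552, 1961.

[3] G. C. Chasparis, A. Arapostathis, and J. S. Shamma. Aspiration learning in coordination games. *SIAM Journal on Control and Optimization*, 51:465–490, 2013.

[4] J. W. Crandall and M. A. Goodrich. Satisficing multi-agent learning: A simple but powerful algorithm. Manuscript, October 2008.

[5] K. Deimling. *Nonlinear Functional Analysis*, Chapter 1. Springer, 1985.

[6] J. Kahn, M. Saks, and D. Sturtevant. A topological approach to evasiveness. *Combinatorica*, 4:297–306, 1984.

[7] R. Karandikar, D. Mookherjee, D. Ray, and F. Vega-Redondo. Evolving aspirations and cooperation. *Journal of Economic Theory*, 80:292–331, 1998.

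[8] H. H. Nax. Uncoupled aspiration adaptation dynamics into the core. *German Economic Review*, 20, 2019.

[9] S. M. Perlaza, H. Tembine, S. Lasaulce, and M. Debbah. Quality-of-service provisioning in decentralized networks: A satisfaction equilibrium approach. *IEEE Journal of Selected Topics in Signal Processing*, 6:104–116, 2012.

[10] H. E. Scarf. The core of an N person game. *Econometrica*, 35:50–69, 1967.

[11] H. E. Scarf. On the existence of a cooperative solution for a general class of N-person games. *Journal of Economic Theory*, 3:169–181, 1971.

[12] J. L. Stimpson and M. A. Goodrich. Learning to cooperate in a social dilemma: A satisficing approach to bargaining. In *Proceedings of ICML*, 2003.

[13] B. Yongacoglu, G. Arslan, L. Pavel, and S. Yüksel. Paths to equilibrium in games. In *Advances in Neural Information Processing Systems 37*, 2024. arXiv:2403.18079.
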